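# Sharp Worst-Case Quantizer Resolution for Stabilization of Globally Lipschitz Systems with Long Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fine a zooming state quantizer must be for global stabilization under an input delay $D$. For plants with global Lipschitz constant $L$ that admit a globally Lipschitz, exponentially stabilizing nominal feedback, an error-to-range ratio of order $e^{-LD}$ suffices. The exponent $L$ is optimal over this class. For each $\eta\in(0,L)$ we construct a smooth plant for which, at any ratio above a constant multiple of $e^{-(L-\eta)D}$, a suitable fixed quantizer defeats every causal controller. Without global Lipschitzness this can happen at every positive delay and every ratio, even when delay and quantization can each be compensated separately. In contrast, stabilizable linear plants and globally Lipschitz strict-feedback plants can be stabilized for every delay with an arbitrarily coarse, unknown dead-zone quantizer, provided that it can be read often enough. For controllable linear plants with periodic readings and worst-case errors, we find the trade-off among delay, sampling period, and resolution up to a factor polynomial in $D$. Under input quantization with exact state measurements, a delay-independent ratio suffices for the above Lipschitz class. All designs assume an exact model and no disturbances.

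## 1. Introduction

Predictor feedback compensates input delays of any length when the state is measured exactly (Krstic, 2010; Karafyllis and Krstic, 2012). In the absence of delay, a quantizer with an adjustable zoom permits global stabilization once the ratio of its error $\Delta$ to its range $M$ is small enough, given a suitably robust nominal feedback (Brockett and Liberzon, 2000; Liberzon, 2003). When both effects are present, the predictor amplifies the quantization error over the whole delay interval. The basic design question is then how much resolution a given delay requires.

Quantization combined with small delays is treated by Liberzon (2006), and LMI conditions for linear plants are given by Fridman and Dambrine (2009). Arbitrary delays are treated by Koudohode and Bekiaris-Liberis (2024) for linear plants and by Koudohode and Bekiaris-Liberis (2025), our starting point, for globally Lipschitz plants. For both state and input quantization, the hypotheses of the latter paper require
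$$
\Delta/M<\kappa_0^{-2}e^{-((2+\kappa_0)L+3)D},\tag{1}
$$
where $\kappa_0$ is the Lipschitz constant of the nominal feedback. That work leaves open whether any exponential dependence on $D$ is necessary, and whether global Lipschitzness can be dropped.

Related results do not settle these questions. Delay need not increase the required data rate when the encoder can be designed freely (De Persis, 2007; Kostina et al., 2018), but a zooming quantizer can only be rescaled about the origin. The limits of Elia and Mitter (2001) and Fu and Xie (2005) concern quadratic stabilization of linear plants. The impossibility results of Freeman (1995), for sensor disturbances, and of Ding et al. (2019), for multiplicative noise, concern delay-free systems. We know of no earlier necessary condition relating $\Delta/M$ to $D$ that applies to all controllers.

In this paper we show that, for the plants of Koudohode and Bekiaris-Liberis (2025), the worst-case exponent is exactly $L$ (Theorems 1 and 2). The lower bound holds even if the controller knows the quantizer and observes its output continuously at all zoom values. The same construction shows that, without global Lipschitzness, no condition on $\Delta/M$ guarantees global stabilization (Theorem 3). The obstruction is nonlinear: for linear plants, and for globally Lipschitz strict-feedback plants, a probing input removes the condition on $\Delta/M$ altogether (Theorem 4). Probing requires frequent readings, and for controllable linear plants we determine how frequent they must be (Theorem 5).

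Section 2 states the problem and the basic design. Sections 3 and 4 prove the matching bounds. Sections 5 and 6 treat coarse quantizers and periodic sampling, Section 7 treats input quantization, and Section 8 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the essential supremum norm, and $\|(X,u)\|=|X|+\|u\|_\infty$. The closed ball of radius $r$ about the origin is $\mathcal B_r$. The letter $C$ denotes constants that may change from line to line and never depend on time or on initial conditions.

## 2. Problem Formulation and Control Design

### 2.1 Nonlinear Systems With Input Delay

The plant is $\dot X(t)=f(X(t),U(t-D))$, with $X\in\mathbb R^n$, $U\in\mathbb R$, and known $D>0$. In terms of the actuator state $u(x,t)=U(t+x-D)$, $x\in[0,D]$, it reads
$$
\dot X(t)=f(X(t),u(0,t)),\qquad u_t=u_x,\qquad u(D,t)=U(t),\tag{2}
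$$
with initial data $X_0\in\mathbb R^n$ and $u_0\in L^\infty([0,D];\mathbb R)$.

**Assumption 1.** $f(0,0)=0$, and $|f(X,u)-f(Y,v)|\le L|X-Y|+L|u-v|$ for some $L>0$ and all arguments.

**Assumption 2.** There is a function $\kappa$ with $\kappa(0)=0$ and global Lipschitz constant $\kappa_0>0$ such that the solution $\pi(t;X)$ of $\dot\pi=f(\pi,\kappa(\pi))$, $\pi(0)=X$, satisfies $|\pi(t;X)|\le M_\sigma e^{-\sigma t}|X|$ for some $M_\sigma\ge1$ and $\sigma>0$.

These are the assumptions of Koudohode and Bekiaris-Liberis (2025), without differentiability. By Gronwall's lemma, two solutions driven by the same input satisfy
$$
|X(t)-\tilde X(t)|\le e^{L(t-s)}|X(s)-\tilde X(s)|,\qquad t\ge s.\tag{3}
$$

### 2.2 Properties of the Quantizer

Given $M>\Delta\ge\hat M>0$, let $\mathcal Q$ be the set of Borel maps $q:\mathbb R^n\to\mathbb R^n$ with the standard properties

- **P1:** $|q(X)-X|\le\Delta$ for $|X|\le M$;
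- **P2:** $|q(X)|>M-\Delta$ for $|X|>M$;
- **P3:** $q(X)=0$ for $|X|\le\hat M$.

No continuity is required, so finite-valued quantizers are included. A *reading* with zoom $\mu>0$ is the vector $Y(t)=\mu q(X(t)/\mu)$. Properties P1–P3 give
$$
|X|\le\hat M\mu\ \Longrightarrow\ Y=0\ \Longrightarrow\ |X|\le\Delta\mu,\tag{4}
$$
$$
|Y|\le(M-\Delta)\mu\ \Longrightarrow\ |Y-X|\le\Delta\mu.\tag{5}
$$

We say that a controller *robustly stabilizes* (2) if there are $C,\lambda>0$ such that
$$
\|(X(t),u(\cdot,t))\|\le C\big(s_0^{1/2}+s_0^2\big)e^{-\lambda t},\qquad s_0=\|(X_0,u_0)\|,\tag{6}
$$
for all initial data and all $t\ge0$, even if each reading is produced by a different, unknown member of $\mathcal Q$. Estimate (6) implies global asymptotic stability.

Our state-quantized controllers store their own past inputs and never measure $u$. They take finitely many readings on bounded intervals and act in open loop between readings. Closed-loop solutions therefore exist and are unique.

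### 2.3 Quantized Predictor-Feedback Law

The law has two phases. The first, which adapts the zooming of Brockett and Liberzon (2000), is shared by all our state-quantized designs.

*Range finding.* Fix $\tau,\lambda>0$, and put $g=2L+2\lambda$ and $\bar t=\lceil D/\tau\rceil\tau$. Keep $U=0$ and take reading number $j\ge0$ at time $\bar t+j\tau$. Reading $0$ uses $\mu=1$.

- If it is nonzero, use $\mu=e^{gj\tau}$ until the first zero reading, numbered $j^*$. Set $r=\Delta e^{gj^*\tau}$.
- If it is zero, use $\mu=e^{-gj\tau}$ until the first nonzero reading, numbered $j^*$. Set $r=\Delta e^{L\tau}e^{-g(j^*-1)\tau}$.

If $j^*<\infty$, the phase ends at $t^*=\bar t+j^*\tau$. By (3) and (4),
$$
|X(t^*)|\le r,\qquad u(\cdot,t^*)=0.\tag{7}
$$

*Regulation.* Define
$$
T=\frac{\ln(4M_\sigma)}{\sigma},\qquad K_1=1+4e^{LT},\qquad K_2=M_\sigma(K_1+1)+e^{LT},\tag{8}
$$
none of which depends on $D$, and let $\Omega=2^{-T/(T+D)}$. At $t_k=t^*+kT$, $k\ge0$, take a reading with $\mu_k=\Omega^kr/\Delta$ and compute
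$$
p_k(x)=Y(t_k)+\int_0^xf(p_k(y),u(y,t_k))\,dy,\qquad P_k=p_k(D).\tag{9}
$$
Then apply
$$
U(t_k+t)=\kappa(\pi(t;P_k)),\qquad 0\le t<T.\tag{10}
$$
Recomputing the predictor at sampling times follows Karafyllis and Krstic (2012).

## 3. Stability Under State Quantization

**Theorem 1.** *Let Assumptions 1 and 2 hold. If*
$$
\frac{\Delta}{M}\le\frac{e^{-LD}}{2K_2},\tag{11}
$$
*then the law of Section 2.3, with $\lambda=\ln2/(T+D)$ and any $\tau>0$, robustly stabilizes (2).*

We use one lemma for each phase.

**Lemma 1.** *Let Assumption 1 hold. Suppose that range finding is followed by a law for which (7) implies*
$$
|X(t)|+|U(t)|\le Cre^{-\lambda(t-t^*)},\qquad t\ge t^*,\tag{12}
$$
*with $C$ independent of $r$ and of the quantizers. Then (6) holds.*

*Proof.* We have $|X|\le Cs_0$ on $[0,\bar t]$, and $|X(\bar t+t)|\le Cs_0e^{Lt}$ for $0\le t\le j^*\tau$.

In the first case, if reading $j$ is nonzero, then (4) gives $\hat Me^{gj\tau}<Cs_0e^{Lj\tau}$. Hence $j^*$ is finite and $e^{(g-L)j^*\tau}\le Cs_0$. With $p=(g+\lambda)/(g-L)\in[1,2]$ we obtain
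$$
re^{\lambda j^*\tau}\le Cs_0^p,\qquad |X(\bar t+t)|\le Cs_0^pe^{-\lambda t}\quad(0\le t\le j^*\tau).\tag{13}
$$

In the second case, put $p=(g-\lambda)/(g+L)\in[1/2,1]$. The zero readings give
$$
|X(\bar t+t)|\le C\min\{s_0e^{Lt},e^{-gt}\}\le Cs_0^pe^{-\lambda t},\qquad 0\le t\le j^*\tau,
$$
also when $j^*=\infty$. If $j^*<\infty$, the last reading gives $e^{-(g+L)j^*\tau}\le Cs_0$, so the first bound in (13) holds as well.

Now (6) follows from (12), (13), the identity $u(x,t)=U(t+x-D)$, and the bound $s_0^p\le s_0^{1/2}+s_0^2$ for $p\in[1/2,2]$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, the law (9), (10) satisfies (12).*

*Proof.* Take $t^*=0$ and set $E_k=e^{LD}\Delta\mu_k$. By (7), $|X|\le E_0$ on $[0,D]$. We prove by strong induction that
$$
|X(t_k)|\le M\mu_k,\qquad |X(t_k+D)|\le K_1E_k.\tag{14}
$$
This holds for $k=0$. Whenever it holds for $k$, property P1 and (3) give $|X(t_k+D)-P_k|\le E_k$. The functions $X(t_k+D+\cdot)$ and $\pi(\cdot;P_k)$ are driven by the same input on $[0,T]$. Therefore
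$$
|X(t_k+D+t)|\le\big(M_\sigma e^{-\sigma t}(K_1+1)+e^{Lt}\big)E_k\le K_2E_k,\qquad 0\le t\le T.\tag{15}
$$
At $t=T$ the middle expression equals $K_1E_k/2\le K_1E_{k+1}$. This is the second inequality in (14) for $k+1$.

For the first, either $t_{k+1}\le D$, in which case we put $j=0$, or $t_{k+1}\in(t_j+D,t_j+D+T]$ for some $0\le j\le k$. In both cases $(k+1-j)T\le T+D$, so $E_j\le2E_{k+1}$. By (11),
$$
|X(t_{k+1})|\le K_2E_j\le2K_2E_{k+1}\le M\mu_{k+1}.
$$
This completes the induction. Finally, $|U|\le\kappa_0M_\sigma(K_1+1)E_k$ on $[t_k,t_{k+1})$, and $E_k=e^{LD}re^{-\lambda t_k}$. Together with (15), this gives (12). ∎

*Proof of Theorem 1:* Combine Lemmas 1 and 2. ∎

## 4. Instability Under Insufficient Resolution

In this section the quantizer $q$ is fixed and known. A *causal controller* is any rule that produces a measurable, locally bounded input, with $U(t)$ determined by $u_0$ and by the values
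$$
q(X(s)/\mu),\qquad 0\le s\le t,\quad \mu>0.
$$
This covers every zoom strategy and allows exact knowledge of the actuator state. Since $D>0$, closed-loop solutions are constructed in steps of length $D$. We say that $q$ *defeats all controllers* if, for each causal controller, some solution with $u_0=0$ satisfies $|X(t)|\to\infty$. Throughout the section, $\hat M\le\Delta/8$.

**Theorem 2.** *Let $0<\eta<L$. There are a constant $C_1$ and a $C^\infty$ map $f:\mathbb R^4\times\mathbb R\to\mathbb R^4$, satisfying Assumption 1 with constant $L$ and Assumption 2 with a linear $\kappa$, with the following property. Whenever*
$$
1>\frac{\Delta}{M}\ge C_1e^{-(L-\eta)D},\tag{16}
$$
*some $q\in\mathcal Q$ defeats all controllers. One may choose $q$ finite-valued, or else globally Lipschitz.*

Let $\varepsilon_f(D)$ be the supremum of the ratios $\Delta/M$ at which robust stabilization is possible, with $\hat M=\Delta/8$. Theorems 1 and 2 give
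$$
\sup_f\ \limsup_{D\to\infty}\frac1D\ln\frac1{\varepsilon_f(D)}=L,
$$
where $f$ ranges over the plants satisfying Assumption 1 with constant $L$ and Assumption 2.

**Theorem 3.** *There are a $C^\infty$ map $\tilde f:\mathbb R^4\times\mathbb R\to\mathbb R^4$, a linear $\kappa$, a positive definite quadratic form $V$, and constants $a,d_0>0$ such that*
$$
|\tilde f(X,u)|\le C|X|\ln(2+|X|),\tag{17}
$$
$$
\nabla V(X)\cdot\tilde f(X,\kappa(X)+d)\le-\tfrac a2V(X)\quad\text{for }|d|\le d_0|X|,\tag{18}
$$
*and such that, for every $D>0$ and all $M>\Delta>0$, some $q\in\mathcal Q$ defeats all controllers for the plant $\tilde f$. Again $q$ may be finite-valued or globally Lipschitz.*

By (17), this plant is forward complete. By (18), its nominal loop is globally exponentially stable, and input-to-state stable with linear gain with respect to actuator and measurement errors. Thus the design of Krstic (2010) applies when there is no quantization, and that of Liberzon (2003) applies, for small $\Delta/M$, when there is no delay.

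The plant consists of a clock and a horseshoe (Smale, 1967). In each revolution of the clock, the horseshoe shifts a sequence of signs, and the state grows unless the input has the current sign. The quantizer reveals each sign too late for the delayed input to match it. Three lemmas make this precise.

We first define the plant. Fix smooth scalar functions $\psi,S,\chi$ as follows:

- $\psi$ is odd, $0\le\psi'\le3$, and $\psi=1$ on $[1/2,\infty)$;
- $S$ is the identity on $[-2,2]$, $0\le S'\le1$, and $S'$ has compact support;
- $0\le\chi\le1$, $\chi=0$ on $(-\infty,1/2]$, and $\chi=1$ on $[1,\infty)$.

Put $\ell=L-\eta/2$ and $\Theta=(\ln\Lambda+7)/\ell$, where $\Lambda\ge3$ is so large that $\ln\Lambda/\Theta\ge L-\eta$. Choose smooth, nonnegative, $\Theta$-periodic functions $\alpha_1,\alpha_2,\alpha_3$ whose supports in one period lie, in this order, in three disjoint subintervals of $(0,\Theta)$, and such that
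$$
\int_0^\Theta\alpha_1=\int_0^\Theta\alpha_2=1,\qquad\int_0^\Theta\alpha_3=\ln\Lambda,\qquad\max\{3\alpha_1,3\alpha_2,\alpha_3\}\le\ell .
$$
This is possible because $\Theta>(\ln\Lambda+6)/\ell$.

Let $\delta\in(0,1)$ and $a=\delta^2$. Write $X=(c,\xi)\in\mathbb R^2\times\mathbb R^2$. For $c\ne0$, define $\rho>0$, $\theta\in\mathbb R/\Theta\mathbb Z$, and $z\in\mathbb R^2$ by
$$
c=\rho\Big(\cos\frac{2\pi\theta}{\Theta},\ \sin\frac{2\pi\theta}{\Theta}\Big),\qquad z=\frac{\xi}{\delta\rho}.
$$
For an input value $u\in\mathbb R$, set
$$
v(\theta,z)=\begin{pmatrix}\alpha_3(\theta)S(z_1)-\alpha_2(\theta)\psi(z_2)\\ \alpha_1(\theta)\psi(z_1)-\alpha_3(\theta)S(z_2)\end{pmatrix},\qquad
w=4a\Theta\,\alpha_1(\theta)\big(\psi(z_1)-\psi(u/\rho)\big)^2 .
$$
Let $J$ be the counterclockwise rotation by a right angle, and let $S$ act componentwise on vectors. The field $f$ is
$$
\begin{aligned}
\dot c&=-ac+\tfrac{2\pi}{\Theta}Jc+\chi(\rho)\,w\,c,\\
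\dot\xi&=-a\xi+\delta\rho\chi(\rho)\big(v(\theta,z)+wS(z)\big).
\end{aligned}\tag{19}
$$
The terms containing $\chi$ are zero for $\rho\le1/2$, so $f$ is smooth. Also, $|f(X,u)|\le C|X|$ for all $u$.

**Lemma 3.** *For small $\delta$, the field (19) satisfies Assumption 1 with constant $L$. For $\kappa(X)=\xi_1/\delta$, there is a positive definite quadratic form $V$ with $\nabla V\cdot f(X,\kappa(X))\le-aV$. In particular, Assumption 2 holds.*

*Proof.* Each of $v$, $wc/(a\rho)$, and $wS(z)/a$ has the form $F(\theta,z_1,z_2,u/\rho)$, where $F$ is independent of $\delta$ and is bounded with bounded derivatives. The derivative of $F$ in each of its last three arguments vanishes when that argument is large in modulus. Consequently, $\rho\chi(\rho)F$ has derivatives in $c$ and $u$ that are bounded independently of $\delta$. Its derivative in $\xi$ is $\delta^{-1}\chi\,\partial_zF$. Since $a=\delta^2$, we obtain, uniformly in $(X,u)$,
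$$
\partial_Xf=\operatorname{diag}\big(\tfrac{2\pi}{\Theta}J,\ \chi\,\partial_zv\big)+O(\delta),\qquad\partial_uf=O(\delta^2).
$$
We have $2\pi/\Theta<\ell$. Also $|\partial_zv|\le\ell$, because the $\alpha_i$ have disjoint supports. As $\ell<L$, the first claim follows.

The choice $u=\kappa(X)$ gives $u/\rho=z_1$, so $w=0$. For $V=K|c|^2+|\xi|^2$ we get $\dot V\le-2aV+C|c||\xi|$, with $C$ independent of $K$. This is at most $-aV$ for large $K$. ∎

Fix such a $\delta$. In the region $\rho\ge1$, $|z_1|,|z_2|\le2$, system (19) becomes
$$
\dot\theta=1,\qquad\dot z=v(\theta,z),\qquad\dot\rho=(w-a)\rho .\tag{20}
$$
For a sequence $b=(b_0,b_1,\dots)$ with entries $\pm1$, put $\langle b\rangle=\sum_{i\ge0}b_i\Lambda^{-i}$, so that $|\langle b\rangle-b_0|\le1/2$. For $|y|\le1/2$, let $Z(\theta;b,y)$, $0\le\theta\le\Theta$, solve $dz/d\theta=v(\theta,z)$ from $(\langle b\rangle,y)$. Its motion has three stages.

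1. On the support of $\alpha_1$ we have $\psi(z_1)=b_0$, and $b_0$ is added to $z_2$.
2. On the support of $\alpha_2$ we have $\psi(z_2)=b_0$, and $b_0$ is subtracted from $z_1$.
3. On the support of $\alpha_3$, $z_1$ is multiplied by $\Lambda$ and $z_2$ is divided by $\Lambda$.

Both coordinates stay in $[-3/2,3/2]$. With $b'=(b_1,b_2,\dots)$,
$$
Z(\Theta;b,y)=\big(\langle b'\rangle,\ (y+b_0)/\Lambda\big),\qquad|(y+b_0)/\Lambda|\le1/2.\tag{21}
$$
The component $Z_2$ depends only on $\theta,y,b_0$. With $\beta(\theta)=\exp\int_0^\theta\alpha_3\in[1,\Lambda]$, the other component is
$$
Z_1=\beta(\theta)\Big[\Big(1-\int_0^\theta\alpha_2\Big)b_0+\sum_{i\ge1}b_i\Lambda^{-i}\Big].\tag{22}
$$

**Lemma 4.** *Let $m\ge0$ be an integer with $4\Lambda^{-m}\le\Delta/M$. There is $q\in\mathcal Q$, finite-valued or globally Lipschitz as desired, with the following property. At states with $z=Z(\theta;b,y)$, the values $q(X/\mu)$, $\mu>0$, are determined by $\rho$, $\theta$, $y$, and $b_0,\dots,b_{m+1}$.*

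*Proof.* Let $\phi(t)=\min\{1,\max\{0,t-m\}\}$. On the set $\Sigma$ of all points $(\theta,Z(\theta;b,y))$ of the cylinder $(\mathbb R/\Theta\mathbb Z)\times\mathbb R^2$, define
$$
\zeta\big(\theta,Z(\theta;b,y)\big)=\beta(\theta)\sum_{i\ge1}\phi(i-\theta/\Theta)\,b_i\Lambda^{-i}.\tag{23}
$$
If $b$ and $\tilde b$ first differ at index $k$, then $|\langle b\rangle-\langle\tilde b\rangle|\ge\Lambda^{-k}$, while the right-hand sides of (23) differ by at most $3\Lambda^{1-k}$. Thus (23) is a Lipschitz function of $(\theta,\langle b\rangle)$. The backward flow of $v$ recovers $\langle b\rangle$ as a Lipschitz function of $(\theta,z)\in[0,\Theta]\times\mathbb R^2$. By (21) and $\phi(0)=0$, the definitions at $\theta=\Theta$ and $\theta=0$ agree. Two points on opposite sides of $\theta=0$ can be compared by moving both to $\theta=0$ along the flow, which has bounded speed and stays in $\Sigma$. Hence $\zeta$ is well defined and Lipschitz on $\Sigma$. Moreover, $|\zeta|\le2\Lambda^{-m}$.

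A real Lipschitz function on a subset of a metric space extends to a Lipschitz function on the whole space (McShane, 1934). After truncation and a cutoff, we obtain a compactly supported Lipschitz extension of $\zeta$ with the same bound. Set
$$
R(X)=\big(c,\ \xi_1-\delta\rho\,\zeta(\theta,z),\ \xi_2\big),
$$
with $R(X)=X$ when $c=0$. This map is positively homogeneous of degree one and Lipschitz on the unit sphere, hence globally Lipschitz. It satisfies $|R(X)-X|\le\frac{\Delta}{2M}|X|$. By (22) and (23), $Z_1-\zeta$ involves no $b_i$ with $i\ge m+2$.

Choose $q_0:\mathbb R^4\to\mathbb R^4$ with $q_0=0$ on $\mathcal B_{\Delta/4}$, $|q_0(X)-X|\le\Delta/2$ on $\mathcal B_{2M}$, and $|q_0|\ge M$ outside $\mathcal B_{2M}$. Rounding gives a finite-valued choice, and $q_0(X)=X\max\{0,1-\Delta/(4|X|)\}$ is a Lipschitz one. Put $q=q_0\circ R$.

If $|X|\le M$, then $|R(X)-X|\le\Delta/2$, which gives P1. If $|X|>M$, then $|R(X)|>M-\Delta/2$, which gives P2. If $|X|\le\Delta/8$, then $|R(X)|\le\Delta/4$, which gives P3. Finally, $q(X/\mu)=q_0(R(X)/\mu)$ has the stated dependence. ∎

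**Lemma 5.** *Let $\omega(\rho)$ be either $1$ or $1+\ln(1+\rho^2)$, and let $q$ be as in Lemma 4. If*
$$
(m+2)\Theta\le D\,\omega(\rho_*)\tag{24}
$$
*for some $\rho_*\ge1$, then $q$ defeats all controllers for the plant with vector field $\omega(|c|)f(X,u)$.*

*Proof.* The field obeys the bound (17), so solutions exist for all $t\ge0$. We may increase $\rho_*$ without affecting (24). Fix a causal controller. For each sign sequence $b$, consider the closed-loop solution with initial data
$$
u_0=0,\qquad\theta=0,\qquad\rho=\rho_0:=e^{a\Theta}\rho_*,\qquad z=(\langle b\rangle,0).
$$
Let revolution $j$ be the interval $[\tau_j,\tau_{j+1}]$ during which the lifted angle $\theta$ goes from $j\Theta$ to $(j+1)\Theta$.

Suppose that $\rho(\tau_k)\ge\rho_0$ for all $k\le j$. Since $d\ln\rho/d\theta\ge-a$, we have $\rho\ge\rho_*$ on revolutions $0,\dots,j$, and each lasts at most $\Theta/\omega(\rho_*)$. Equations (20), multiplied by $\omega$, and (21) then apply. During revolution $j$, the component $c$ solves the closed system
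$$
\dot\theta=\omega(\rho),\qquad\frac{\dot\rho}{\rho}=a\,\omega(\rho)\Big[4\Theta\alpha_1(\theta)\big(b_j-\psi(u(0,t)/\rho)\big)^2-1\Big].\tag{25}
$$

We choose the signs recursively. The induction hypothesis at step $j$ is that $b_0,\dots,b_{j-1}$ are fixed, that $\tau_j$ and $c|_{[0,\tau_j]}$ are the same for all continuations of these signs, and that $\rho(\tau_k)\ge\rho_0e^{ka\Theta/2}$ for $k\le j$. It holds for $j=0$.

Put $i=\max\{0,j-m-1\}$. By Lemma 4, the observations during revolution $k$ depend only on $c$ and $b_0,\dots,b_{k+m+1}$. If $i>0$, they are therefore the same on $[0,\tau_i]$ for all continuations. By causality, or by $u_0=0$ if $i=0$, the plant input $u(0,\cdot)$ is the same on $[0,\tau_i+D)$ for all continuations. By (24),
$$
\tau_j+\Theta/\omega(\rho_*)\le\tau_i+D.
$$
Thus the input acting during revolution $j$ is fixed before $b_j$ is chosen.

Put $\omega_j=\omega(\rho(\tau_j))$. Since $\int_0^\Theta\alpha_1=1$, we can choose $b_j$ so that
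$$
\int_0^\Theta\alpha_1(s)\,\mathbf 1\{b_j\,u(0,\tau_j+s/\omega_j)\le0\}\,ds\ge\frac12.\tag{26}
$$
Whenever $b_ju(0,t)\le0$, the square in (25) is at least $1$. Hence
$$
\ln\frac{\rho(\tau_{j+1})}{\rho(\tau_j)}\ge a\Theta(4I-1),\qquad I=\int_{\tau_j}^{\tau_{j+1}}\alpha_1(\theta)\,\dot\theta\,\mathbf 1\{b_ju(0,t)\le0\}\,dt .
$$

If $\omega\equiv1$, then $I$ is the integral in (26). Otherwise, note that $\ln\rho$ varies by at most $17a\Theta$ during a revolution, and $|d\omega/d\ln\rho|\le2$. In the variable $s=\omega_j(t-\tau_j)$ we thus have
$$
d\theta/ds=1+O(1/\omega(\rho_*)),\qquad\theta-j\Theta=s+O(1/\omega(\rho_*)),
$$
uniformly in $j$ and in the input. So $I$ differs from the integral in (26) by $O(1/\omega(\rho_*))$, and $I\ge3/8$ if $\rho_*$ was chosen large enough.

In both cases $\rho(\tau_{j+1})\ge e^{a\Theta/2}\rho(\tau_j)$. By uniqueness for (25), $\tau_{j+1}$ and $c|_{[0,\tau_{j+1}]}$ do not depend on later signs. This completes the induction. For the resulting sequence, $\rho\ge\rho_*e^{ja\Theta/2}$ on revolution $j$. Forward completeness forces $\tau_j\to\infty$, and hence $|X(t)|\to\infty$. ∎

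*Proof of Theorem 2:* Take $f$ from Lemma 3, $C_1=4\Lambda^3$, and $m=\lfloor D/\Theta\rfloor-2$. Condition (16) gives $1>\Delta/M\ge4\Lambda^{3-D/\Theta}\ge4\Lambda^{-m}$, so $m\ge0$. Apply Lemma 5 with $\omega\equiv1$. ∎

*Proof of Theorem 3:* Take $\tilde f=\omega(|c|)f$ with $\omega(\rho)=1+\ln(1+\rho^2)$. Then (17) holds. By Lemma 3,
$$
\nabla V\cdot f(X,\kappa(X)+d)\le-aV+C|X||d|\le-aV/2
$$
for $|d|\le d_0|X|$ and small $d_0$. Since $\omega\ge1$, this gives (18). Given $D$, $\Delta$, and $M$, choose $m$ with $4\Lambda^{-m}\le\Delta/M$. As $\omega$ is unbounded, (24) holds for large $\rho_*$, and Lemma 5 applies. ∎

## 5. Stability Under Arbitrarily Coarse Quantization

The input of (19) cannot move the state quickly. We now show that fast steering removes the need for resolution.

**Assumption 3.** There are a subspace $\mathcal V\subseteq\mathbb R^n$ and constants $N_0,\sigma_0>0$ such that the delay-free system $\dot X=f(X,v(t))$ has the following properties.

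(i) For every bounded input, $\operatorname{dist}(X(t),\mathcal V)\le N_0e^{-\sigma_0t}\operatorname{dist}(X(0),\mathcal V)$.

(ii) For all $\tau,\eta>0$ there is $C$ such that each $X(0)\in\mathcal V$ admits an input with $\|v\|_\infty\le C|X(0)|$ and $|X(\tau)|\le\eta|X(0)|$.

**Remark 1.** Every stabilizable linear plant satisfies Assumption 3, with $\mathcal V$ its controllable subspace. So does every strict-feedback plant
$$
\dot X_i=X_{i+1}+f_i(X_1,\dots,X_i),\qquad X_{n+1}=v,
$$
with globally Lipschitz $f_i$ vanishing at zero. Here $\mathcal V=\mathbb R^n$, and (ii) follows from the high-gain argument of Tsinias (1991). Indeed, put $y_i=\vartheta^{1-i}X_i$ and $v=\vartheta^nk^\top y$, where $k$ stabilizes the chain of integrators. Then $\dot y=\vartheta Hy+O(|y|)$ uniformly in $\vartheta\ge1$, with $H$ Hurwitz. So $|X(\tau)|\le C\vartheta^{n-1}e^{(C-\vartheta/C)\tau}|X(0)|$, and this factor tends to zero as $\vartheta\to\infty$.

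**Theorem 4.** *Let Assumptions 1 and 3 hold. For every $D>0$ and all $M>\Delta\ge\hat M>0$, some controller robustly stabilizes (2). It only tests whether readings are zero, and the time between its readings has a positive lower bound independent of the initial data.*

The controller steers a finite list of candidate states toward the origin, one after another, and watches for a zero reading. Using inputs to extract information from a quantizer goes back to Delchamps (1989). Here the whole probing signal is sent without waiting for a response, so the delay is not incurred once per candidate. Put
$$
T_c=2D+2,\qquad G=e^{L(D+2)},\qquad\delta_0=\frac{\hat M}{10G^2\Delta}.
$$

**Lemma 6.** *Under the hypotheses of Theorem 4, for each $\varrho>0$ there is a law on $[0,T_c]$ such that, if*
$$
|X(0)|\le\varrho,\qquad\operatorname{dist}(X(0),\mathcal V)\le\delta_0\varrho,\qquad u(\cdot,0)=0,
$$
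*then $|X(T_c)|\le\varrho/2$, $u(\cdot,T_c)=0$, and $|X|+|U|\le C\varrho$ on $[0,T_c]$. The constant $C$ and the reading times do not depend on $\varrho$.*

*Proof.* Let $a_1,\dots,a_N$ be a $\delta_0$-net in the unit ball of $\mathcal V$. Let $\hat X_i$ be the solution that starts at $\varrho a_i$ and is driven by the actual plant input $u(0,\cdot)$. The controller can compute these solutions, and they stay in $\mathcal V$ by Assumption 3(i). Put $s_i=D+i/N$.

For $i=1,\dots,N$ in turn, choose $U$ on $[(i-1)/N,i/N)$ so that
$$
|\hat X_i(s_i)|\le\delta_0\varrho.\tag{27}
$$
To do so, suppose that all candidates are bounded by $B_{i-1}\varrho$ up to time $s_{i-1}$, with $B_0=e^{LD}$. Apply Assumption 3(ii) to $\hat X_i(s_{i-1})$ with $\tau=1/N$ and $\eta=\delta_0/B_{i-1}$. By Gronwall's lemma, the input and all candidates are then bounded by $B_i\varrho$ up to time $s_i$, with $B_i$ independent of $\varrho$. No readings are used in this construction. Set $U=0$ on $[1,D+1)$.

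Take readings at $s_1,\dots,s_N$ with $\mu=3G\delta_0\varrho/\hat M$. Some $i$ satisfies $|X(0)-\varrho a_i|\le2\delta_0\varrho$. For this $i$, (3) and (27) give $|X(s_i)|\le\hat M\mu$, so at least one reading is zero. Let $s_j$ be the time of the first zero reading. By (4) and (27),
$$
|X(s_j)-\hat X_j(s_j)|\le\Delta\mu+\delta_0\varrho .
$$

At time $D+1$ the controller knows $j$ and the predicted state $\hat X_j(2D+1)$, which has norm at most $C\varrho$. Using Assumption 3(ii), it chooses $U$ on $[D+1,D+2)$, bounded by $C\varrho$, so that $|\hat X_j(T_c)|\le\delta_0\varrho$. It sets $U=0$ on $[D+2,T_c)$, so $u(\cdot,T_c)=0$. By (3),
$$
|X(T_c)|\le\delta_0\varrho+G(\Delta\mu+\delta_0\varrho)\le5G^2\frac{\Delta}{\hat M}\delta_0\varrho=\frac\varrho2 .
$$
The bound on $X$ over $[0,T_c]$ follows from Gronwall's lemma. ∎

*Proof of Theorem 4:* Starting from (7), put $\Omega_0=\max\{1/2,e^{-\sigma_0T_c}\}$ and $\varrho_k=\Omega_0^k\,r\max\{1,N_0/\delta_0\}$. By Assumption 3(i), $\operatorname{dist}(X(t^*+kT_c),\mathcal V)\le\delta_0\varrho_k$ for all $k$, whatever the input. Hence Lemma 6 applies inductively, with $\varrho=\varrho_k$ on the $k$th cycle. This gives (12) with $\lambda=-\ln\Omega_0/T_c$. Lemma 1 concludes the proof. ∎

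## 6. Trade-off Under Periodic Sampling

The number of readings per cycle in Lemma 6 grows exponentially with $D$. We now determine the required sampling rate for $f(X,u)=AX+Bu$, when readings are allowed only at multiples of a period $h$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, counted with multiplicity, and define
$$
W(\varepsilon)=\prod_{i=1}^n\big\lceil\varepsilon\,e^{D\operatorname{Re}\lambda_i}\big\rceil .
$$

**Theorem 5.** *Let $(A,B)$ be controllable. There is $\nu>0$, depending only on $A$, such that the following holds for all $D\ge2$, $h\in(0,1]$, $\varepsilon=\Delta/M\le1/4$, and $\hat M\le\Delta/2$.*

*(a) If $hW(D^{\nu}\varepsilon)\le1$, then some controller that reads only at multiples of $h$ robustly stabilizes (2).*

*(b) If $hW(D^{-\nu}\varepsilon)>1$, then for every controller that chooses $U$ and $\mu$ causally from one reading at each multiple of $h$, there are initial data and a sequence of quantizers in $\mathcal Q$, one per reading, for which $X(t)\not\to0$.*

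**Remark 2.** Let $\Delta/M=e^{-\beta D}$ and $h=e^{-\gamma D}$, with $\beta,\gamma>0$. For large $D$, robust stabilization is possible if
$$
\gamma>\sum_{i=1}^n\max\{0,\operatorname{Re}\lambda_i-\beta\},\tag{28}
$$
and impossible if the opposite strict inequality holds. For fixed $h$, the critical value of $\beta$ is $\max_i\operatorname{Re}\lambda_i$, when this number is positive. Part (b) lets the quantizer vary between readings, unlike Theorems 2 and 3.

Both parts rest on one geometric lemma.

**Lemma 7.** *Let $D\ge2$, $|t-D|\le1$, and $\varrho>0$. With $C$ depending only on $A$, the set $e^{At}\mathcal B_1$ can be covered by $W(CD^{n-1}/\varrho)$ balls of radius $\varrho$. Moreover, if $w$ is uniformly distributed in $\mathcal B_1$, then*
$$
\mathbb P\big(|e^{At}w-y|\le\varrho\big)\le CD^{n^2}/W(1/\varrho)\qquad\text{for all }y .
$$

*Proof.* The real Jordan form gives $e^{At}=F\Gamma Q$, where $Q$ is a fixed invertible matrix, $\Gamma=\operatorname{diag}(e^{D\operatorname{Re}\lambda_i})$, and $|F|,|F^{-1}|\le CD^{n-1}$. The set $\Gamma Q\mathcal B_1$ lies in a box with sides $Ce^{D\operatorname{Re}\lambda_i}$. Covering this box by cubes of side $\varrho/(CD^{n-1})$ proves the first claim.

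For the second, $Qw$ has bounded density and bounded support. The event confines its $i$th coordinate to an interval of length at most
$$
CD^{n-1}\min\{1,\varrho e^{-D\operatorname{Re}\lambda_i}\}\le2CD^{n-1}/\lceil e^{D\operatorname{Re}\lambda_i}/\varrho\rceil .
$$
Multiplying these lengths gives the claim. ∎

*Proof of Theorem 5(a):* Put $d=\lceil D/h\rceil h$, $N=\lceil1/h\rceil$, $T_h=d+Nh$, and $G_A=e^{2|A|}$. Note that $Nh\le2$. The controller works in cycles of length $T_h$. Measure time from the start of a cycle. At that instant $u=0$, and the controller knows $\hat X_0$ and $\varrho$ with $|X(0)-\hat X_0|\le\varrho$. In the first cycle, $\hat X_0=0$ and $\varrho=r$.

Set $\mu=\varrho/(2G_A\Delta)$. By Lemma 7, $e^{Ad}\mathcal B_1$ is covered by $W(CD^{n-1}\varepsilon)$ balls of radius $1/(4G_A^2\varepsilon)$. For large $\nu$, this number is at most $W(D^\nu\varepsilon)\le N$. Let $y_1,\dots,y_N$ be the centers, repeated if necessary.

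Let $\hat X$ be the solution from $\hat X_0$ driven by the actual plant input. Use minimum-energy inputs on the $N$ consecutive intervals of length $h$ in $[d-D,T_h-D)$ to impose $\hat X(d+ih)=-\varrho e^{Aih}y_i$. Set $U=0$ in the rest of the cycle. Then $u(\cdot,T_h)=0$, and
$$
X(d+ih)=e^{Aih}\big(e^{Ad}(X(0)-\hat X_0)-\varrho y_i\big),\qquad i=1,\dots,N.\tag{29}
$$
For some $i$, this has norm at most $\varrho/(4G_A\varepsilon)=M\mu/2$. The corresponding reading satisfies $|Y|\le(M/2+\Delta)\mu\le(M-\Delta)\mu$.

By (5), the first of these $N$ readings with $|Y|\le(M-\Delta)\mu$ has error at most $\Delta\mu$. Propagating it to time $T_h$ with the known input gives a new estimate with error at most $G_A\Delta\mu=\varrho/2$. So $\varrho$ can be halved in each cycle. By (29) with $i=N$, we have $|X(T_h)|\le C\varrho$, with $C$ independent of $\hat X_0$. Hence $|\hat X_0|\le C\varrho$ in every cycle, with a common constant, and therefore $|X|+|U|\le C\varrho$ throughout each cycle. This gives (12). Apply Lemma 1 with $\tau=h$. ∎

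*Proof of Theorem 5(b):* As in Ding et al. (2019), we reveal a random initial state gradually. Let $\mathcal V_+$ be the invariant subspace of $A$ for the eigenvalues with positive real part. The other eigenvalues contribute factors equal to $1$ to $W(\varepsilon')$ when $\varepsilon'\le1$. In particular, the hypothesis forces $\mathcal V_+\ne\{0\}$. Choose $C_A\ge1$ such that
$$
\sum_{k\in\mathbb Z,\ k>t}\big|e^{A(t-k)}|_{\mathcal V_+}\big|\le C_A\qquad\text{for all }t,
$$
and put $\varrho=2C_A/\varepsilon$.

Take a uniformly distributed point of the unit ball of $\mathcal V_+$ and round it to a finite net in that ball. Choose the net so fine that the rounding error, multiplied by $e^{At}$, has norm at most $1$ for $0\le t\le D$. Let $w_k$, for integers $k\ge-\lceil D\rceil$, be independent copies of the rounded point. They take finitely many values, so no measurability of the controller is needed below. Lemma 7, applied on $\mathcal V_+$ with radius $2\varrho$ and with $y$ projected onto $\mathcal V_+$, gives
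$$
\mathbb P\big(|e^{At}w_k-y|\le\varrho\big)\le p:=CD^{n^2}/W(\varepsilon),\qquad D-1\le t\le D,\quad y\in\mathbb R^n.\tag{30}
$$

Take $u_0=0$ and $X_0=\sum_ke^{-Ak}w_k$. Define
$$
\tilde X(t)=\sum_{k\le t}e^{A(t-k)}w_k+\int_0^te^{A(t-s)}Bu(0,s)\,ds .
$$
At time $jh$, give the controller the value $\tilde X(jh)$ if $|\tilde X(jh)|>3\Delta\mu/4$, and $0$ otherwise. Then $U$ and $\tilde X$ on $[0,t]$ depend only on the $w_k$ with $k\le t$. Also $|X-\tilde X|\le C_A$.

We first find a realization with $|\tilde X(jh)|>\varrho$ for all $j\ge0$. The argument is the one-sided local lemma of Peres and Schlag (2010). Let $S_j$ be the event that $|\tilde X(ih)|>\varrho$ for $0\le i\le j$, which is the sure event for $j<0$. Put $N=\lceil D/h\rceil\ge2$ and $k=\lfloor jh-D\rfloor+1$. Neither $S_{j-N}$ nor the integral in $\tilde X(jh)$ depends on $w_k$. Conditioning on the other variables and using (30), we get
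$$
\mathbb P(S_{j-1}\setminus S_j)\le p\,\mathbb P(S_{j-N}).\tag{31}
$$

Since $hW(D^{-\nu}\varepsilon)>1$ and $h\le1$, some factor of $W(D^{-\nu}\varepsilon)$ exceeds $1$. Replacing $D^{-\nu}\varepsilon$ by $\varepsilon$ multiplies that factor by at least $D^\nu/2$. Thus $hW(\varepsilon)>D^\nu/2$, and $3Np\le CD^{n^2+1-\nu}\le1$ for large $\nu$.

We claim that $\mathbb P(S_j)\ge(1-1/N)\mathbb P(S_{j-1})$ for all $j$. This is trivial for $j<0$. If it holds for all indices below $j$, then
$$
\mathbb P(S_{j-1})\ge(1-1/N)^{N-1}\mathbb P(S_{j-N})\ge\mathbb P(S_{j-N})/3,
$$
and (31) gives it for $j$. So the $S_j$ are nonempty, nested, closed subsets of a product of finite sets. By compactness, they have a common point.

For this realization, $|X(jh)|\ge\varrho-C_A>0$ for all $j$. It remains to check that the values given to the controller are admissible readings. Put $x=X(jh)/\mu$ and $y=\tilde X(jh)/\mu$, so that $|x-y|\le\varepsilon|y|/2\le|y|/8$.

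- If the value is $0$, then $|x|\le\frac98\cdot\frac34\Delta\le\Delta$. If it is $\mu y$ and $|x|\le M$, then $|x-y|\le\frac47\varepsilon M\le\Delta$. This is P1.
- If $|x|>M$, then $|y|>M/(1+\varepsilon/2)>M-\Delta\ge3\Delta$. This is P2.
- If $|x|\le\hat M$, then $|y|\le4\Delta/7$, so the value is $0$. This is P3.

Changing any member of $\mathcal Q$ at the single point $x$ therefore gives a member of $\mathcal Q$ that produces this reading. ∎

## 7. Extension to Input Quantization

Suppose now that $X$ and $u$ are measured exactly, and that the input passes through a scalar Borel quantizer $\bar q$ satisfying P1. With $T$ as in (8), the controller computes the exact predictor $P_k=X(kT+D)$ at time $kT$. For $0\le t<T$ it applies
$$
U(kT+t)=\mu_k\,\bar q\Big(\frac{\kappa(\pi(t;P_k))}{\mu_k}\Big),\qquad\mu_k=\frac{\kappa_0M_\sigma|P_k|}{M},\tag{32}
$$
with $U=0$ if $P_k=0$. In this setting the dependence on $D$ in (1) disappears for the whole class.

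**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\Delta/M\le(4LTe^{LT}\kappa_0M_\sigma)^{-1}$. For every $D>0$ there is $C$ such that the solutions of (2), (32) satisfy*
$$
\|(X(t),u(\cdot,t))\|\le C\,2^{-t/T}\|(X_0,u_0)\|.
$$

*Proof.* The argument of $\bar q$ has modulus at most $M$. So $U(kT+t)$ differs from $\kappa(\pi(t;P_k))$ by at most $\Delta\mu_k$. By Gronwall's lemma,
$$
|X(kT+D+t)-\pi(t;P_k)|\le LTe^{LT}\Delta\mu_k\le|P_k|/4,\qquad0\le t\le T.
$$
Since $|\pi(T;P_k)|\le|P_k|/4$, we get $|P_{k+1}|\le|P_k|/2$. Both $|X(kT+D+t)|$ and $|U(kT+t)|$ are at most $C|P_k|$. Finally, $|X|\le C\|(X_0,u_0)\|$ on $[0,D]$, which also bounds $P_0$. ∎

## 8. Conclusions

For globally Lipschitz plants with a globally Lipschitz, exponentially stabilizing feedback, the worst-case state-quantizer resolution decays with the delay at the exact exponential rate $L$. Beyond this class, properties P1–P3 do not guarantee global stabilizability at any resolution. For plants that can be steered quickly, frequent readings can replace resolution, and (28) gives the rate of exchange for controllable linear plants.

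The quantizer in Theorems 2 and 3 is adapted to the plant and does not act componentwise, so these theorems do not exclude better results for particular known quantizers. The probing designs use an exact model and may produce very large transients. Their behavior under model errors, and the least overshoot achievable at a given resolution, remain open.

## References

Brockett, R.W. and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 1279–1289.

Delchamps, D.F. (1989). Extracting state information from a quantized output record. *Systems Control Lett.*, 13, 365–372.

De Persis, C. (2007). Minimal data rate stabilization of nonlinear systems over networks with large delays. arXiv:0706.2631.

Ding, J., Peres, Y., Ranade, G., and Zhai, A. (2019). When multiplicative noise stymies control. *Ann. Appl. Probab.*, 29. arXiv:1612.03239.

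Elia, N. and Mitter, S.K. (2001). Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control*, 46, 1384–1400.

Freeman, R.A. (1995). Global internal stabilizability does not imply global external stabilizability for small sensor disturbances. *IEEE Trans. Automat. Control*, 40, 2119–2122.

Fridman, E. and Dambrine, M. (2009). Control under quantization, saturation and delay: An LMI approach. *Automatica*, 45, 2258–2264.

Fu, M. and Xie, L. (2005). The sector bound approach to quantized feedback control. *IEEE Trans. Automat. Control*, 50, 1698–1711.

Karafyllis, I. and Krstic, M. (2012). Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. *IEEE Trans. Automat. Control*, 57, 1141–1154.

Kostina, V., Peres, Y., Ranade, G., and Sellke, M. (2018). Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686.

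Koudohode, F. and Bekiaris-Liberis, N. (2024). Simultaneous compensation of input delay and state/input quantization for linear systems via switched predictor feedback. arXiv:2404.11194.

Koudohode, F. and Bekiaris-Liberis, N. (2025). Predictor-feedback stabilization of globally Lipschitz nonlinear systems with state/input quantization. arXiv preprint, January 2025.

Krstic, M. (2010). Input delay compensation for forward complete and strict-feedforward nonlinear systems. *IEEE Trans. Automat. Control*, 55, 287–303.

Liberzon, D. (2003). Hybrid feedback stabilization of systems with quantized signals. *Automatica*, 39, 1543–1554.

Liberzon, D. (2006). Quantization, time delays, and nonlinear stabilization. *IEEE Trans. Automat. Control*, 51, 1190–1195.

McShane, E.J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 837–842.

Peres, Y. and Schlag, W. (2010). Two Erdős problems on lacunary sequences: Chromatic number and Diophantine approximation. *Bull. Lond. Math. Soc.*, 42. arXiv:0706.0223.

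Smale, S. (1967). Differentiable dynamical systems. *Bull. Amer. Math. Soc.*, 73, 747–817.

Tsinias, J. (1991). A theorem on global stabilization of nonlinear systems by linear feedback. *Systems Control Lett.*, 17, 357–362.
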